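# A Critical Boundary Order for Positive Radial Solutions of $\Delta u+u^2=tg$, and Examples on General Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of positive solutions to the Dirichlet problem for $\Delta u+u^2=tg$, with $g\ge0$ and $t$ large, is studied. In the unit ball of $\mathbb R^N$, take $g=(1-|x|^2)^\alpha h$, where $\alpha>0$ and $h$ is smooth, radial, and positive up to the boundary. Put $\alpha_N:=4(N-1)/(6-N)$ for $N\le5$ and $\alpha_N:=+\infty$ otherwise. Positive radial solutions exist for an unbounded set of $t$ if $\alpha>\alpha_N$. They do not exist for large $t$ if $\alpha<\alpha_N$ and $\alpha\ne2$. Both behaviours occur at $\alpha=\alpha_N$, $2\le N\le5$. The order two is a true exception: on every smooth bounded domain, some $g$ of that order admits positive solutions for all $t>1$ outside a set of finite measure. Finally, if $2\le N\le5$ then, for a generic continuous $g\geq0$ vanishing on the boundary, positive solutions are lost and regained infinitely often as $t$ grows.

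*Keywords:* Positive solution, semipositone problem, critical exponent, boundary layer, adiabatic invariant

*Mathematics Subject Classification:* 35J61, 35B09, 35B25, 34E10

## 1. Introduction

The paper [12] compares critical points on a closed convex set with free critical points. Its guiding example is the problem

$$\Delta u+u^2=tg(x)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

where $\Omega\subseteq\mathbb R^N$ is a smooth bounded domain, $g\ge0$, and $t>0$. For $N<6$, Nirenberg [13] found two solutions, one of them negative, and Chang [3] found two critical points of the energy on the positive cone. Marano and Mosconi [12, Example 4.1] showed that these critical points need not solve (1). After a rescaling, their example says that (1) has no positive solution when $\Omega=(-1,1)$, $g\equiv1$, and $t$ is large. We investigate how far this obstruction extends to data that vanish on the boundary.

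Our main hypothesis is the following.

$(\mathrm h_1)$ $\Omega$ is the unit ball and
$$g(x)=(1-|x|^2)^\alpha h(x), \tag{2}$$
where $\alpha>0$, while $h\in C^4(\overline\Omega)$ is radial and positive on $\overline\Omega$.

For radial solutions, the answer is governed by

$$\alpha_N:=\frac{4(N-1)}{6-N}\quad\text{if }N\le5,\qquad \alpha_N:=+\infty\quad\text{if }N\ge6. \tag{3}$$

Thus $\alpha_1,\dots,\alpha_5$ equal $0,\ 1,\ 8/3,\ 6,\ 16$. Theorem 4.2 below shows that, *if $\alpha<\alpha_N$ and $\alpha\neq2$, then (1) has no nonnegative radial solution for large $t$.* Theorem 4.3 shows that, *if $\alpha>\alpha_N$, then (1) has positive radial solutions for an unbounded set of $t$.* When $2\le N\le5$ and $\alpha=\alpha_N$, the first conclusion holds if $h(0)/h(1)$ is small and the second if it is large. The example of [12], where $N=1$ and $\alpha=0$, lies exactly on the borderline.

Section 5 makes no symmetry assumption. By Theorem 5.1, on every smooth bounded domain there are data vanishing to order two such that (1) has a positive solution for all $t>1$ outside a set of finite measure. So the condition $\alpha\ne2$ cannot be removed from Theorem 4.2. Theorem 5.4 states that, for $2\le N\le5$ and a generic continuous $g\geq 0$ vanishing on $\partial\Omega$, the set of $t$ for which a positive solution exists has infinitely many connected components.

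Let us recall the closest earlier work. For constant $g$, (1) is a superlinear semipositone problem, and non-existence of nonnegative radial solutions in a ball for large parameters is due to Brown, Castro, and Shivaji [2]. The order $\alpha=1$ occurs in the Lazer–McKenna conjecture, where Dancer and Yan [4] built many solutions by adding peaks to the negative one. It also occurs in the one-dimensional problem treated in [7, 8, 15], whose boundary layer obeys the first Painlevé equation. Our solutions instead oscillate around the unstable root $+\sqrt{tg}$. To our knowledge, neither the exponent (3) nor the exceptional role of $\alpha=2$ has been noticed before.

The proofs in the ball rest on the classical adiabatic invariance of the action [1, Section 52]; see [5] for its use in radial elliptic problems. In outline, put $t=\lambda^4$ and $a:=5\alpha/(4+\alpha)$. The boundary layer emits an oscillation whose relative size in the interior is $\lambda^{-a/2}$. This oscillation focuses at the centre, where positivity allows it only if that size is $O(\lambda^{-(N-1)/2})$. The equation $a=N-1$ gives (3). The key point is that the layer must emit an oscillation for every $\alpha\ne2$, which is Lemma 3.2. Theorem 5.1 uses the method of spectral gaps, which we take from Malchiodi and Montenegro [11]; cf. also [10].

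## 2. Preliminaries

Solutions of (1) are understood to lie in $W^{2,q}(\Omega)\cap W^{1,q}_0(\Omega)$ for every $q<\infty$. We write $\mathcal T(g)$ for the set of $t>0$ such that (1) has a solution that is positive in $\Omega$. The letters $C,c$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We shall use two known facts.

$(\mathrm p_1)$ If $N\le5$, the equation $\Delta u+u^2=0$ has no bounded, nonnegative, nontrivial solution in $\mathbb R^N$, nor in a half-space with zero boundary values [6]. (For $N\le2$, add dummy variables.)

$(\mathrm p_2)$ Let $F_1,F_2$ be continuous on a rectangle. If $F_1$ has opposite signs on one pair of opposite sides and $F_2$ has opposite signs on the other pair, then they have a common zero (Poincaré–Miranda theorem).

Let $g=g(r)$ be positive and of class $C^4$ on an interval, and let $\Delta$ be the radial Laplacian. Define

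$$w:=\sqrt g,\qquad w_1:=-\frac{\Delta w}{2w},\qquad R:=\Delta w_1+w_1^2, \tag{4}$$

and make the substitution

$$t=\lambda^4,\qquad u=\lambda^2w(1+\eta)+w_1,\qquad dz=\lambda g^{1/4}dr. \tag{5}$$

Since $2ww_1=-\Delta w$, one has
$$\Delta u+u^2-\lambda^4g=R+\lambda^2(w\Delta\eta+2w_r\eta_r)+\lambda^4g(2\eta+\eta^2).$$
Hence, with primes denoting $d/dz$, the equation in (1) becomes

$$\eta''+\mu\eta'+2\eta+\eta^2=f,\qquad \mu:=m'/m, \tag{6}$$

where

$$m:=r^{N-1}g^{5/4},\qquad f:=-\frac{R}{\lambda^4g}. \tag{7}$$

We measure the size of $\eta$ by $[\eta]:=(\eta'^2+2\eta^2)^{1/2}$.

**Lemma 2.1.** *Let $J,J'$ be compact intervals of positive length, with $J'$ in the interior of $J$, and let $K>0$. If $y\in C^2(J)$ and $\mu\in C^0(J)$ satisfy $|\mu|\le K$ and $|y''+\mu y'+y^2|\le K$, then $|y|+|y'|\le C$ in $J'$. The constant depends only on $K$ and, up to a common translation, on $J,J'$.*

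**Proof.** Let $m'=\mu m$, with $m=1$ at an end point of $J$. Take a cut-off $\psi$ supported in the interior of $J$ and equal to $1$ on $J'$. Multiplying the equation by $m\psi^4$ and integrating by parts gives $\int y^2\psi^4\le C+C\int|y|\psi^2$. Thus $y$ is bounded in $L^2(J')$, whence $(my')'$ is bounded in $L^1(J')$. These two bounds imply the conclusion. $\square$

The lemma applies to (6) with $y=1+\eta$. The next result is the form of adiabatic invariance that we need. By reflection, it also holds with the end points exchanged.

**Lemma 2.2.** *There is a universal $\delta_0>0$ with the following property. Let $J=[z_0,z_1]$, let $m\in C^2(J)$ be positive, let $f\in C^0(J)$, and let $\eta$ solve (6) near $z_0$. Put*
$$A_0:=\sqrt{m(z_0)}\,[\eta](z_0),\qquad D(z):=\int_{z_0}^z\sqrt m\,|f|,\qquad \Theta:=\frac{A_0+D}{\sqrt m}.$$
*If*
$$\max_J(|\mu|+\Theta)+\int_J(|\mu'|+|\mu|\Theta)<\delta_0, \tag{8}$$
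*then $\eta$ exists on $J$ and satisfies there*
$$\tfrac12A_0-2D\le\sqrt m\,[\eta]\le2A_0+2D. \tag{9}$$

**Proof.** By approximating the Cauchy data, we may suppose $A_0>0$. Consider the maximal interval, starting at $z_0$, on which $\eta$ exists and $[\eta]<3\Theta$. There
$$E:=\eta'^2+2\eta^2+\tfrac23\eta^3+\mu\eta\eta'=(1+O(\delta_0))[\eta]^2.$$
From (6) we compute
$$(mE)'=m\left(-\tfrac13\mu\eta^3+\mu'\eta\eta'+f(2\eta'+\mu\eta)\right).$$
So $\mathcal A:=\sqrt{mE}$ is locally Lipschitz continuous and, almost everywhere,
$$|\mathcal A'|\le C(|\mu|\Theta+|\mu'|)\mathcal A+(1+C\delta_0)\sqrt m\,|f|.$$
Gronwall's inequality and (8) yield (9) on this interval, provided $\delta_0$ is small. In particular $[\eta]\le2\Theta$, so the interval is all of $J$. $\square$

**Lemma 2.3.** *Let $\nu>0$ and $k\in\mathbb R$, with either $k=0$ or $\nu<6$. Let $\mathcal S$ be a compact subset of $C^1_{\rm loc}(0,\infty)$ whose elements satisfy*
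$$\eta''+\frac\nu z\eta'+2\eta+\eta^2=kz^{-4},\qquad\liminf_{z\to\infty}\eta(z)\ge-1. \tag{10}$$
*Then there are $C,Z>0$ such that $z^{\nu/2}[\eta](z)\le C$ for all $z\ge Z$ and $\eta\in\mathcal S$. One can also require $z^{\nu/2}[\eta](z)\ge1/C$ in either of the following cases:*

$(\mathrm i_1)$ *$k=0$ and $0\notin\mathcal S$;*

$(\mathrm i_2)$ *no $\eta\in\mathcal S$ satisfies $[\eta]=O(z^{-3})$ as $z\to\infty$.*

**Proof.** Apply Lemma 2.2 with $m=z^\nu$ and $z_0=Z$. Here $D\le C|k|Z^{\nu/2-3}$, so
$$\Theta\le(Z/z)^{\nu/2}\big([\eta](Z)+C|k|Z^{-3}\big).$$
Hence there are $Z_0,\delta_1,C_0>0$ such that, if $Z\ge Z_0$ and $[\eta](Z)<\delta_1$, then for all $z\ge Z$

$$\tfrac12Z^{\nu/2}[\eta](Z)-C_0|k|Z^{\nu/2-3}\le z^{\nu/2}[\eta](z)\le2Z^{\nu/2}[\eta](Z)+C_0|k|Z^{\nu/2-3}. \tag{11}$$

Fix $\eta\in\mathcal S$. By Lemma 2.1, $\eta$ and $\eta'$ are bounded on $[1,\infty)$. Since
$$\left(\eta'^2+2\eta^2+\tfrac23\eta^3\right)'=-\frac{2\nu}{z}\eta'^2+2kz^{-4}\eta',$$
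we get $\int_1^\infty\eta'^2z^{-1}dz<\infty$. So suitable translates $\eta(z_n+\cdot)$, with $z_n\to\infty$, converge in $C^1[0,1]$ to a constant. This constant solves $2\eta+\eta^2=0$ and is at least $-1$, hence it is zero. By (11), $[\eta]\to0$ at infinity.

Consequently $[\eta](Z)<\delta_1$ for all large $Z$. Under $(\mathrm i_1)$ or $(\mathrm i_2)$, we can choose such a $Z$ for which the left-hand side of (11) is positive. Both conditions persist in a neighborhood of $\eta$, and a finite covering of $\mathcal S$ completes the proof. $\square$

## 3. The two limit problems

We begin with the centre. Let $N\ge2$, and let $\mathcal S_N$ be the set of solutions $\eta\ge-1$ of (10) with $\nu=N-1$ and $k=0$. It is compact by Lemma 2.1. So there is $C_N$, depending only on $N$, such that

$$z^{(N-1)/2}[\eta](z)\le C_N\quad\text{for all large }z,\text{ uniformly in }\eta\in\mathcal S_N. \tag{12}$$

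For $N\ge1$ and $0\le\gamma\le1/2$, let $\eta_\gamma$ solve the same equation with $\eta_\gamma(0)=\gamma$, $\eta_\gamma'(0)=0$. The energy $\eta'^2+2\eta^2+\frac23\eta^3$ is non-increasing along $\eta_\gamma$. Hence $\eta_\gamma$ is global and $\eta_\gamma>-3/4$. If $N\ge2$ then $\eta_\gamma\in\mathcal S_N$, and by $(\mathrm i_1)$ we may enlarge $C_N$ so that
$$z^{(N-1)/2}[\eta_{1/2}](z)\ge1/C_N\quad\text{for large }z.$$

We turn to the boundary. Given $\alpha>0$, put
$$\beta:=\frac\alpha2,\qquad b:=\beta(\beta-1),\qquad a:=\frac{5\alpha}{4+\alpha}\in(0,5).$$
Let $\mathcal V$ be the set of $V\in C^2[0,\infty)$ such that

$$V''+V^2=x^\alpha,\qquad V\ge0,\qquad V(0)=0. \tag{13}$$

It contains the solution $V_0$ with $V_0(0)=V_0'(0)=0$, which is positive on $(0,\infty)$. Indeed, $V_0>0$ near $0$. As long as $V_0>0$, the function $\frac12V_0'^2+\frac13V_0^3-x^\alpha V_0$ has derivative $-\alpha x^{\alpha-1}V_0$ and is therefore negative. This prevents both vanishing and blow-up.

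For $V\in\mathcal V$, define $\eta^V$ by

$$V(x)=x^\beta\big(1+\eta^V(\zeta)\big)-\frac b{2x^2},\qquad\zeta:=\frac{x^{1+\beta/2}}{1+\beta/2}. \tag{14}$$

This is (5) with $N=\lambda=1$ and $g=x^\alpha$, for which $R=b(b-12)/(4x^4)$. So $\eta^V$ satisfies (10) with $\nu=a$ and a constant $k$ that depends only on $\alpha$.

**Lemma 3.1.** *Let $V_n\ge0$ solve $V_n''+\mu_nV_n'+V_n^2=G_n$ on $[0,X_n]$, with $V_n(0)=0$. Suppose $X_n\to\infty$, and $\mu_n\to0$, $G_n\to x^\alpha$ locally uniformly on $[0,\infty)$. Then a subsequence converges in $C^1_{\rm loc}[0,\infty)$ to an element of $\mathcal V$. In particular, $\mathcal V$ is compact.*

**Proof.** Lemma 2.1 gives $C^1$ bounds on compact subsets of $(0,\infty)$. On $[0,1]$, the nonnegative function $H_n:=\frac12V_n'^2+\frac13V_n^3$ satisfies $|H_n'|\le C(1+H_n)$, so the bounds extend to $x=0$. The equation then bounds $V_n''$, and the Arzelà–Ascoli theorem applies. $\square$

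The next lemma says that a nonnegative layer must oscillate unless $\alpha=2$. For $\alpha=1$, it concerns the real tritronquée solution of the first Painlevé equation, studied in [9]. The proof uses a weighted energy of Pohožaev type; cf. [14].

**Lemma 3.2.** *If $V\in\mathcal V$ and $[\eta^V]=O(\zeta^{-3})$ as $\zeta\to\infty$, then $\alpha=2$ and $V(x)=x$.*

**Proof.** Put $U_*:=x^\beta-b/(2x^2)$. By (14), as $x\to\infty$,

$$V-U_*=O(x^{-3-\beta/2}),\qquad V'-U_*'=O(x^{-3}). \tag{15}$$

Given smooth functions $U$ and $\rho>0$ on $(0,\infty)$, set $W:=U-V$ and $R:=U''+U^2-x^\alpha$. Then $W''+2UW-W^2=R$. A direct computation shows that
$$P:=\rho\left(\tfrac12W'^2+UW^2-\tfrac13W^3-RW\right)-\tfrac12\rho'WW'+\tfrac14\rho''W^2$$
satisfies

$$P'=\left(\rho U'+2\rho'U+\tfrac14\rho'''\right)W^2-\tfrac56\rho'W^3-\left(\rho R'+\tfrac32\rho'R\right)W. \tag{16}$$

We shall use the following observation, where $s=\pm1$.

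$(*)$ *Suppose that $P\to0$ at infinity, that $sW>0$ for large $x$, and that $P'>0$ wherever $sW>0$. Then $sW>0$ on $(0,\infty)$ and $\lim_{x\to0^+}P(x)<0$.*

Indeed, at the largest positive zero of $W$ we would have $P=\frac12\rho W'^2\ge0$. This is impossible, since from that point on $P$ increases strictly to $0$.

*Case 1: $\beta\le2$.* Take $U=x^\beta$ and $\rho=1$, so that $R=bx^{\beta-2}$. By (15), $W=b/(2x^2)+O(x^{-3-\beta/2})$ and $P\to0$ at infinity. Moreover,
$$P'=\beta x^{\beta-1}W^2+b(2-\beta)x^{\beta-3}W.$$

If $\beta=1$, then $P'=W^2$ and $P(0)\ge0$. Hence $W\equiv0$, that is, $V=x$.

If $\beta<1$, then $b<0$, and $(*)$ with $s=-1$ gives $V>x^\beta$ on $(0,\infty)$. This contradicts $V(x)=O(x)$ at $0$.

If $1<\beta\le2$, then $(*)$ with $s=1$ gives $0\le V<x^\beta$. Hence $V'(0)=0$ and $|V''|\le x^{2\beta}$ near $0$. It follows that $W=O(x^\beta)$, $W'=O(x^{\beta-1})$, and $P=O(x^{2\beta-2})\to0$ as $x\to0^+$, against $(*)$.

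*Case 2: $2<\beta\le6$.* Take $U=x^\beta$ and $\rho=x^{-\beta/2}$. Again $W>0$ for large $x$, and $P=O(x^{\beta/2-4})\to0$ at infinity. Now (16) reads
$$P'=\frac{5\beta}{12}x^{-\beta/2-1}W^3+\frac{b(8-\beta)}4x^{\beta/2-3}W-\frac{\beta(\beta+2)(\beta+4)}{32}x^{-\beta/2-3}W^2.$$
Since $V\ge0$, we have $W\le x^\beta$. So, wherever $W>0$,
$$P'\ge\frac{5\beta}{12}x^{-\beta/2-1}W^3+\frac{3\beta}{32}(3\beta-4)(6-\beta)\,x^{\beta/2-3}W>0.$$
Thus $(*)$ gives $0\le V<x^\beta$. As before, $P=O(x^{3\beta/2-2})\to0$ as $x\to0^+$, a contradiction.

*Case 3: $\beta>6$.* Take $U=U_*$ and $\rho=1$. Then $R=r_0x^{-4}$ with $r_0:=b(b-12)/4>0$, and $U'>0$. So $P'=U'W^2+4r_0x^{-5}W$ is positive wherever $W>0$, while $P\to0$ at infinity by (15).

We claim that $W>0$ for large $x$. Put $U_1:=U_*-\frac12r_0x^{-4-\beta}$ and $W_1:=U_1-V$. One checks that
$$R_1:=U_1''+U_1^2-x^\alpha=O(x^{-6-\beta}).$$
By (15), the function $F:=\frac12W_1'^2+U_1W_1^2-\frac13W_1^3$ tends to $0$. For large $x$ it satisfies
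$$2F\ge W_1'^2+x^\beta W_1^2,\qquad F'=U_1'W_1^2+R_1W_1'\ge-|R_1|\sqrt{2F}.$$
Therefore $\sqrt{2F(x)}\le\int_x^\infty|R_1|=O(x^{-5-\beta})$. This gives $W=\frac12r_0x^{-4-\beta}+O(x^{-5-3\beta/2})$, and the claim follows.

Now $(*)$ yields $V<U_*$ on $(0,\infty)$. This is impossible, because $U_*<0$ near $0$. $\square$

Lemmas 2.3, 3.1, and 3.2 together give the following result.

**Corollary 3.3.** *There is $C_\alpha$, depending only on $\alpha$, such that*
$$1/C_\alpha\le\zeta^{a/2}[\eta^V](\zeta)\le C_\alpha\quad\text{for all large }\zeta. \tag{17}$$
*This holds for every $V\in\mathcal V$ if $\alpha\ne2$, and for $V=V_0$ if $\alpha=2$.*

## 4. The critical order in the ball

Assume $(\mathrm h_1)$, and use (4)–(7) with
$$z:=\lambda\int_0^rg^{1/4},\qquad\ell:=\int_0^1g^{1/4},\qquad L:=\lambda\ell,\qquad\zeta:=L-z.$$
The point $z=L/2$ corresponds to a radius independent of $\lambda$. Observe that $a-(N-1)$ has the sign of $\alpha-\alpha_N$.

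The following estimates come directly from (2), with constants that depend on $g$ but not on $\lambda$. For $0<z\le L/2$,

$$m\asymp\Big(\frac z\lambda\Big)^{N-1},\quad|\mu|\le C\Big(\frac{N-1}z+\frac1\lambda\Big),\quad|\mu'|\le\frac C{z^2},\quad|f|\le\frac C{\lambda^4},\quad\frac{|w_1|}{\lambda^2w}\le\frac C{\lambda^2}. \tag{18}$$

For $0<\zeta\le L/2$, we have $\zeta\asymp\lambda(1-r)^{1+\alpha/4}$, $w_1=O((1-r)^{-2})$, and $R=O((1-r)^{-4})$. Hence

$$m\asymp\Big(\frac\zeta\lambda\Big)^a,\quad|\mu|\le\frac C\zeta,\quad|\mu'|\le\frac C{\zeta^2},\quad|f|\le\frac C{\zeta^4},\quad\frac{|w_1|}{\lambda^2w}\le\frac C{\zeta^2}. \tag{19}$$

Moreover, as $\lambda\to\infty$, locally uniformly in $z>0$ and $\zeta>0$,

$$\lambda^{N-1}m(z)\to M_0z^{N-1},\qquad\mu(z)\to\frac{N-1}z,\qquad\lambda^am(L-\zeta)\to M_1\zeta^a, \tag{20}$$

where
$$M_0:=h(0)^{(6-N)/4},\qquad M_1:=(1+\alpha/4)^a\big(2^\alpha h(1)\big)^{(5-a)/4}.$$
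If $\alpha=\alpha_N$, then $M_0/M_1$ equals $(h(0)/h(1))^{(6-N)/4}$ times a constant depending only on $N$.

To describe the boundary layer, define $\varepsilon$ by $2^\alpha h(1)\lambda^4\varepsilon^{4+\alpha}=1$, and put $V_\lambda(x):=\varepsilon^2u(1-\varepsilon x)$. Then

$$V_\lambda''-\frac{(N-1)\varepsilon}{1-\varepsilon x}V_\lambda'+V_\lambda^2=x^\alpha\Big(1-\frac{\varepsilon x}2\Big)^\alpha\frac{h(1-\varepsilon x)}{h(1)}. \tag{21}$$

As functions of $x$, the quantities $\varepsilon^2\lambda^2w$, $\varepsilon^2w_1$, and $\zeta$ converge in $C^1_{\rm loc}(0,\infty)$ to $x^\beta$, $-b/(2x^2)$, and $x^{1+\beta/2}/(1+\beta/2)$, respectively. So, if $V_\lambda\to V\in\mathcal V$ in $C^1_{\rm loc}[0,\infty)$, then $\eta(L-\cdot)\to\eta^V$ in $C^1_{\rm loc}(0,\infty)$.

From now on, $A:=\sqrt m\,[\eta]$.

**Lemma 4.1.** *There are $\delta_2,Z_2,C>0$ such that the following holds whenever $Z\ge Z_2$ and $L>2Z$.*

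$(\mathrm i_3)$ *A solution of (6) with $[\eta](Z)<\delta_2$ extends to $[Z,L/2]$, and there*
$$\tfrac12A(Z)-C\lambda^{-3}\sqrt m\le A\le2A(Z)+C\lambda^{-3}\sqrt m.$$

$(\mathrm i_4)$ *A solution of (6) with $[\eta](L-Z)<\delta_2$ extends to $[L/2,L-Z]$, and there*
$$\tfrac12A(L-Z)-C\lambda^{-a/2}Z^{a/2-3}\le A\le2A(L-Z)+C\lambda^{-a/2}Z^{a/2-3}.$$

**Proof.** We apply Lemma 2.2, starting from $Z$ and from $L-Z$, respectively. In the first case, (18) gives
$$D\le C\lambda^{-3}\sqrt m,\qquad\Theta\le C\delta_2(Z/z)^{(N-1)/2}+C\lambda^{-3}.$$
In the second case, (19) gives
$$D\le C\lambda^{-a/2}Z^{a/2-3},\qquad\Theta\le C(\delta_2+Z^{-3})(Z/\zeta)^{a/2}.$$
In both cases, the left-hand side of (8) is at most $C(\delta_2+Z^{-1}+\lambda^{-3}\log\lambda)$. Since $\lambda>2Z/\ell$, this is smaller than $\delta_0$ for suitable $\delta_2$ and $Z_2$. $\square$

**Theorem 4.2.** *Let $(\mathrm h_1)$ hold. Suppose that either*

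$(\mathrm i_5)$ *$\alpha<\alpha_N$ and $\alpha\ne2$, or*

$(\mathrm i_6)$ *$2\le N\le5$, $\alpha=\alpha_N$, and $h(0)/h(1)<\kappa_N$, where $\kappa_N>0$ depends only on $N$.*

*Then (1) has no nonnegative radial solution for $t$ large enough.*

**Proof.** In both cases $N\ge2$ and $\alpha\ne2$. Suppose that nonnegative radial solutions $u_n$ exist for $t=\lambda_n^4\to\infty$, and let $\eta_n$ be given by (5).

By (18), $\eta_n\ge-1-C\lambda_n^{-2}$ on $(0,L/2]$. Lemma 2.1 and (20) show that, along a subsequence, $\eta_n$ converges in $C^1_{\rm loc}(0,\infty)$ to an element of $\mathcal S_N$. By (21) and Lemma 3.1, we may also assume $\eta_n(L-\cdot)\to\eta^V$ for some $V\in\mathcal V$.

Fix a large $Z$. By (12) and (17), both parts of Lemma 4.1 apply to $\eta_n$ when $n$ is large. Comparing them at $z=L/2$, we obtain
$$\tfrac12A(L-Z)-C\lambda_n^{-a/2}Z^{a/2-3}\le2A(Z)+C\lambda_n^{-3}.$$
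Multiply by $\lambda_n^{a/2}$ and let $n\to\infty$. Through (12), (17), and (20), this gives
$$\frac{\sqrt{M_1}}{2C_\alpha}-CZ^{a/2-3}\le2C_N\sqrt{M_0}\,\lim_{n\to\infty}\lambda_n^{(a-N+1)/2}.$$
Now let $Z\to\infty$. If $a<N-1$, we get $M_1=0$, which is absurd. If $a=N-1$, we get $M_0/M_1\ge(4C_NC_\alpha)^{-2}$, which fails when $h(0)/h(1)$ is below a constant depending only on $N$. $\square$

**Theorem 4.3.** *Let $(\mathrm h_1)$ hold. Suppose that either*

$(\mathrm i_7)$ *$\alpha>\alpha_N$, or*

$(\mathrm i_8)$ *$2\le N\le5$, $\alpha=\alpha_N$, and $h(0)/h(1)>K_N$, where $K_N>0$ depends only on $N$.*

*Then, for each $\omega>0$, every interval $[S,(1+\omega)S]$ with $S$ large contains a value of $t$ for which (1) has a positive radial solution. This solution can be chosen with zero normal derivative on $\partial\Omega$.*

**Proof.** In both cases $N\le5$. Fix $\omega\in(0,1)$. Since $t=\lambda^4$ and $\omega$ is arbitrary, it is enough to find a suitable $\lambda\in[\Lambda,(1+\omega)\Lambda]$ for each large $\Lambda$. We shoot from both ends and match at $z=L/2$. Below, $Z$ is fixed large first, and then $\lambda$ is taken large.

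*Step 1: shooting from the boundary.* Let $u^{\rm b}$ solve the radial equation with $u^{\rm b}(1)=(u^{\rm b})'(1)=0$. By (21), $V_\lambda\to V_0$ in $C^1_{\rm loc}[0,\infty)$. Gronwall's inequality gives $|V_\lambda|\le Cx^{\alpha+2}$ on $[0,1]$. Hence $((1-\varepsilon x)^{N-1}V_\lambda')'>0$ on an interval $(0,x_0]$ independent of $\lambda$. Since $V_0>0$ on $(0,\infty)$, it follows that $u^{\rm b}>0$ for $0<\zeta\le Z$.

By (17), (20), and $(\mathrm i_4)$,

$$\frac{\sqrt{M_1}}{3C_\alpha}\le\lambda^{a/2}A^{\rm b}\le3C_\alpha\sqrt{M_1}\quad\text{in }[L/2,L-Z]. \tag{22}$$

Thus $[\eta^{\rm b}]\asymp\zeta^{-a/2}$ there, with constants independent of $Z$. By (19), for $Z$ large we have $u^{\rm b}>0$ on this interval, and

$$|\mu|+[\eta]+\frac{|f|}{[\eta]}\le\frac\omega4 \tag{23}$$

holds there with $\eta=\eta^{\rm b}$.

*Step 2: shooting from the centre.* Put $\gamma_0:=1/2$ if $N\ge2$, and let $\gamma_0>0$ be small if $N=1$. For $\lambda^{(N-6)/2}\le\gamma\le\gamma_0$, let $\eta^{\rm c}$ solve (6) with $\eta^{\rm c}(0)=\gamma$, $(\eta^{\rm c})'(0)=0$. It corresponds to a regular radial solution $u^{\rm c}$. The function $\xi:=\eta^{\rm c}/\gamma$ satisfies
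$$\xi(0)=1,\qquad\xi'(z)=\frac1{m(z)}\int_0^zm\Big(\frac f\gamma-2\xi-\gamma\xi^2\Big),\qquad\frac{|f|}\gamma\le C\lambda^{-3/2}.$$
Also, $m(s)/m(z)=(1+o(1))(s/z)^{N-1}$ uniformly for $0<s\le z\le Z$. By Gronwall's inequality, $\xi-\xi_\gamma\to0$ in $C^1[0,Z]$, uniformly in $\gamma$, where $\xi_\gamma:=\eta_\gamma/\gamma$.

The family $\xi_\gamma$ extends continuously to $\gamma=0$ as the solution of the linearized equation. By uniqueness for the Cauchy problem, $[\xi_\gamma](Z)>0$ for all $\gamma\in[0,\gamma_0]$. Hence $[\eta^{\rm c}](Z)\asymp\gamma$, with constants depending on $Z$.

We can also make $[\eta^{\rm c}](Z)$ as small as we wish, uniformly in $\gamma$. For $N\ge2$ this follows from (12) by taking $Z$ large. For $N=1$ it follows from conservation of energy by taking $\gamma_0$ small. So $(\mathrm i_3)$ applies and gives
$$c_Z\lambda^{-5/2}\le[\eta^{\rm c}]\le C\big([\eta^{\rm c}](Z)+\lambda^{-3}\big)\quad\text{in }[Z,L/2].$$
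In view of (18), inequality (23) holds there with $\eta=\eta^{\rm c}$. Recalling that $\eta_\gamma>-3/4$, we also get $u^{\rm c}>0$ for $0\le z\le L/2$.

For $\gamma=\lambda^{(N-6)/2}$, estimate $(\mathrm i_3)$ gives $A^{\rm c}(L/2)=O(\lambda^{-5/2})$. For $\gamma=\gamma_0$, it gives $A^{\rm c}(L/2)\ge c\lambda^{-(N-1)/2}$, where $c=\sqrt{M_0}/(3C_N)$ if $N\ge2$. Since $a<5$, comparison with (22) shows that

$$A^{\rm c}(L/2)-A^{\rm b}(L/2)\quad\text{is negative for }\gamma=\lambda^{(N-6)/2}\text{ and positive for }\gamma=\gamma_0, \tag{24}$$

provided that either $a>N-1$, or $a=N-1$ and $M_0/M_1>(9C_NC_\alpha)^2$. The last condition defines $K_N$.

*Step 3: matching.* Write $\sqrt2\,\eta=[\eta]\cos\theta$ and $\eta'=-[\eta]\sin\theta$. From (6),
$$\theta'=\sqrt2\left(1+\frac{\mu\eta\eta'+\eta^3-f\eta}{[\eta]^2}\right).$$
So (23) implies $|\theta'/\sqrt2-1|\le\omega/4$.

The angles $\theta^{\rm c}(Z)$ and $\theta^{\rm b}(L-Z)$ can be chosen continuous and bounded in $(\gamma,\lambda)$ for large $\lambda$. Indeed, $(\xi,\xi')(Z)$ is uniformly close to a continuous nowhere-zero function of $\gamma\in[0,\gamma_0]$, while the Cauchy data of $\eta^{\rm b}$ at $L-Z$ converge to a nonzero vector. Consequently, the continuous function $\Psi(\gamma,\lambda):=\theta^{\rm c}(L/2)-\theta^{\rm b}(L/2)$ satisfies
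$$|\Psi-\sqrt2\,\ell\lambda|\le\frac\omega4\sqrt2\,\ell\lambda+C_Z.$$

For large $\Lambda$, there is therefore an integer $j$ such that $\Psi<2\pi j$ when $\lambda=\Lambda$ and $\Psi>2\pi j$ when $\lambda=(1+\omega)\Lambda$. Parametrize the range of $\gamma$ affinely by $[0,1]$. By (24) and $(\mathrm p_2)$, there is a pair $(\gamma,\lambda)$ with $A^{\rm c}(L/2)=A^{\rm b}(L/2)$ and $\Psi=2\pi j$. Then $u^{\rm c}$ and $u^{\rm b}$ have the same Cauchy data at the matching radius, and together they form the required solution. $\square$

**Remark 4.4.** The first eigenfunction of the ball satisfies $(\mathrm h_1)$ with $\alpha=1$. With this datum, (1) has no nonnegative radial solution for large $t$ when $N\ge3$, while the disc is the borderline case.

**Remark 4.5.** Theorem 4.2 concerns radial solutions only, and we do not know whether non-radial positive solutions can persist under its assumptions. At $\alpha=\alpha_N$, the range $\kappa_N\le h(0)/h(1)\le K_N$ is left undecided.

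## 5. General domains

In this section $\Omega$ is any bounded domain with smooth boundary. We call a solution $u$ of (1) *regular* if it is positive in $\Omega$, its outer normal derivative is negative on $\partial\Omega$, and $\Delta+2u$ has trivial Dirichlet kernel. Consider the hypothesis

$(\mathrm h_2)$ $g=w^2$, where $w\in C^\infty(\overline\Omega)$ is positive in $\Omega$, zero on $\partial\Omega$, and harmonic near $\partial\Omega$.

Such data exist on every domain: solve $-\Delta w=\chi$ with zero boundary values, where $\chi\in C_c^\infty(\Omega)\setminus\{0\}$ is nonnegative. By Hopf's lemma, $(\mathrm h_2)$ implies $w\asymp\operatorname{dist}(\cdot,\partial\Omega)$.

**Theorem 5.1.** *Let $N\ge1$ and let $(\mathrm h_2)$ hold. For every $k\in\mathbb N$ there is $C_k$ such that, for each $S\ge1$, problem (1) has a regular solution for all $t\in[S,2S]$ outside a set of measure at most $C_kS^{-k}$. If $\Omega$ is a ball and $w$ is radial, this solution is radial.*

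**Proof.** Put $\tau:=\sqrt t$. It suffices to prove the corresponding assertion for $\tau\in[S,2S]$, with $S$ large and $k$ arbitrary. Define $w_0:=w$ and
$$w_j:=-\frac1{2w}\Big(\Delta w_{j-1}+\sum_{i=1}^{j-1}w_iw_{j-i}\Big),\qquad j\ge1.$$
By $(\mathrm h_2)$, $w_j\in C_c^\infty(\Omega)$ for all $j\ge1$. For an integer $n$ to be chosen, let
$$v_\tau:=\sum_{j=0}^n\tau^{-j}w_j,\qquad U:=\tau v_\tau.$$
Then $R:=\Delta U+U^2-\tau^2g=O(\tau^{1-n})$ uniformly in $\Omega$. Moreover, $v_\tau/w=1+O(\tau^{-1})$ and $\partial_\tau v_\tau/w=O(\tau^{-2})$.

Let $\Lambda_j(\tau)$ be the Dirichlet eigenvalues of $-\Delta\varphi=2\Lambda v_\tau\varphi$. The min-max principle and Weyl's law give
$$\Lambda_j(\tau)\ge cj^{2/N},\qquad|\log\Lambda_j(\tau)-\log\Lambda_j(\tau')|\le CS^{-2}|\tau-\tau'|\quad\forall\,\tau,\tau'\in[S,2S].$$
Hence $\log(\tau/\Lambda_j(\tau))$ increases at a rate of at least $1/(4S)$ on $[S,2S]$. Fix an integer $p\ge k+1+N/2$, and discard those $\tau$ for which $|\log(\tau/\Lambda_j(\tau))|<S^{-p}$ for some $j$. Only $O(S^{N/2})$ indices can contribute, so the discarded set has measure $O(S^{1+N/2-p})=O(S^{-k})$.

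For the remaining $\tau$, the operator $\mathcal L:=\Delta+2U$ is invertible from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$, and its inverse has norm $O(\tau^p)$. Write $\Delta\varphi=\mathcal L\varphi-2U\varphi$. A finite number of $L^q$ estimates, each costing a factor $\tau$, gives
$$\|\varphi\|_{C^1(\overline\Omega)}\le C\tau^{p'}\|\mathcal L\varphi\|_\infty,$$
where the integer $p'$ depends only on $p$ and $N$.

Choose $n:=2p'+3$. For large $S$, the map $\varphi\mapsto-\mathcal L^{-1}(R+\varphi^2)$ is a contraction of the closed ball of radius $\tau^{-p'-1}$ in $\{\varphi\in C^1(\overline\Omega):\varphi|_{\partial\Omega}=0\}$. Its fixed point gives a solution $u=U+\varphi$ of (1). The same bounds show that $\mathcal L+2\varphi$ is invertible and that $u\ge c\tau\operatorname{dist}(\cdot,\partial\Omega)$. So $u$ is regular. In the radial case, uniqueness of the fixed point makes $u$ radial. $\square$

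**Remark 5.2.** In the ball, a radial datum satisfying $(\mathrm h_2)$ also satisfies $(\mathrm h_1)$ with $\alpha=2$. Since $2<\alpha_N$ for $N\ge3$, the exception in $(\mathrm i_5)$ is needed in each of these dimensions.

The next lemma is a local form of the blow-up argument of [6].

**Lemma 5.3.** *Let $2\le N\le5$, $q>N/2$, $x_0\in\overline\Omega$, and $\rho,K>0$. There is $C$ with the following property. If $u\ge0$ solves $\Delta u+u^2=F$ in $\Omega$, $u=0$ on $\partial\Omega$, where $F\in C^0(\overline\Omega)$ and $\|F\|_{L^q(\Omega\cap B_{2\rho}(x_0))}\le K$, then $u\le C$ in $\Omega\cap B_\rho(x_0)$.*

**Proof.** Otherwise there are solutions $u_n$ for which the maximum of $(2\rho-|x-x_0|)^2u_n(x)$ over $\overline\Omega\cap\overline B_{2\rho}(x_0)$ tends to infinity. Let it be attained at $x_n$, and put $H_n:=u_n(x_n)$, $d_n:=2\rho-|x_n-x_0|$. Then $d_n^2H_n\to\infty$, and $u_n\le4H_n$ in $\Omega\cap B_{d_n/2}(x_n)$.

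The functions $u_n(x_n+H_n^{-1/2}y)/H_n$ solve the same type of equation. On the rescaled balls, their data have $L^q$ norm at most $KH_n^{N/(2q)-2}\to0$. Since $q>N/2$, interior and boundary $W^{2,q}$ estimates provide a locally uniform limit along a subsequence. This limit is bounded, equals $1$ at the origin, and contradicts $(\mathrm p_1)$. $\square$

Let $\mathcal G:=\{g\in C^0(\overline\Omega):g\ge0,\ g|_{\partial\Omega}=0\}$, a complete metric space under the uniform distance.

**Theorem 5.4.** *Let $2\le N\le5$. For every $g$ in a dense $G_\delta$ subset of $\mathcal G$, both $\mathcal T(g)$ and $(0,\infty)\setminus\mathcal T(g)$ contain open intervals arbitrarily far from the origin. In particular, $\mathcal T(g)$ has infinitely many connected components.*

**Proof.** Let $\mathcal P$ be the set of $F\in C^0(\overline\Omega)$ such that (1), with $F$ in place of $tg$, has a regular solution. Let $\mathcal Q$ be the set of $F$ for which it has no nonnegative solution. The set $\mathcal P$ is open by the inverse function theorem in $W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)$, $q>N$. The set $\mathcal Q$ is open by Lemma 5.3, applied with $\rho>\operatorname{diam}\Omega$, and elliptic compactness. Therefore
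$$\mathcal P_n:=\{g\in\mathcal G:tg\in\mathcal P\text{ for some }t>n\},\qquad\mathcal Q_n:=\{g\in\mathcal G:tg\in\mathcal Q\text{ for some }t>n\}$$
are open in $\mathcal G$. By Baire's theorem, it suffices to show that they are dense.

The functions $v^2$, with $v\in C_c^\infty(\Omega)$ nonnegative, are dense in $\mathcal G$. If $w$ is as in $(\mathrm h_2)$, then $(v+sw)^2$ satisfies $(\mathrm h_2)$ for every $s>0$. So $\mathcal P_n$ is dense by Theorem 5.1.

For $\mathcal Q_n$, it is enough to approximate a datum $g_0\in\mathcal G$ that vanishes near $\partial\Omega$. Fix $x_0\in\partial\Omega$ and $\rho>0$ with $g_0=0$ in $\Omega\cap B_{2\rho}(x_0)$. Fix also $q\in(N/2,N)$ and $s>0$. For small $\varepsilon$, let $x_\varepsilon$ be the point at distance $2\varepsilon$ from $x_0$ along the inner normal, so that $B_{2\varepsilon}(x_\varepsilon)\subseteq\Omega$. Choose a continuous $\chi_\varepsilon$, with values in $[0,1]$, equal to $1$ on $B_\varepsilon(x_\varepsilon)$ and to $0$ outside $B_{2\varepsilon}(x_\varepsilon)$. Set
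$$g:=g_0+s\chi_\varepsilon,\qquad t:=\varepsilon^{-N/q}.$$

Suppose that (1) has a solution $u\ge0$. The norm of $tg$ in $L^q(\Omega\cap B_{2\rho}(x_0))$ is bounded independently of $\varepsilon$. By Lemma 5.3, $u\le C$ in $O:=\Omega\cap B_\rho(x_0)$.

Let $\psi\in H_0^1(O)$ solve $-\Delta\psi=tg$. Then $\psi\ge0$, and comparison in $B_\varepsilon(x_\varepsilon)$ gives $\psi(x_\varepsilon)\ge ts\varepsilon^2/(2N)$. On the other hand, $u+\psi$ solves $-\Delta(u+\psi)=u^2$ in $O$ and has the same boundary values as $u$. It is therefore bounded independently of $\varepsilon$, and it vanishes on $\partial\Omega\cap B_\rho(x_0)$. The boundary gradient estimate yields $(u+\psi)(x_\varepsilon)\le C\varepsilon$. Hence
$$0\le u(x_\varepsilon)\le C\varepsilon-\frac s{2N}\,\varepsilon^{2-N/q},$$
which is impossible for small $\varepsilon$, because $q<N$. Thus $g\in\mathcal Q_n$ for small $\varepsilon$. Since $\|g-g_0\|_\infty\le s$ and $s$ was arbitrary, $\mathcal Q_n$ is dense. $\square$
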